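# Tight Rates for SVRG-Extragradient under Error Bounds: Last Iterates and Restarted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monotone variational inequality with $N$ components that satisfies an error bound with condition number $\kappa$. Nan, Gao and Kroer proved that the last iterate of the variance-reduced extragradient method (SVRG-EG) reaches accuracy $\epsilon$ with $O((N+N\kappa^2)\log\frac1\epsilon)$ component evaluations. We improve this to $O((N+\kappa^2)\log\frac1\epsilon)$, for the same algorithm and parameters and under weaker assumptions. No parameter choice in the standard stepsize range does better. Next, we show that restarting SVRG-EG from averaged iterates lowers the cost to $O\big(N+N\log\frac1\epsilon\,/\log(1+\sqrt N/\kappa)\big)$, without knowledge of the error-bound constant. Finally, we prove that this bound is optimal among all randomized algorithms, up to an absolute constant.

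## 1 INTRODUCTION

Given a closed convex subset $\mathcal Z$ of a Euclidean space $V$ and a monotone operator $F$, the variational inequality (VI) asks for a point $z^*\in\mathcal Z$ with

$$\langle F(z^*),z-z^*\rangle\ge0\qquad\forall\,z\in\mathcal Z. \tag{VI}$$

Convex-concave problems $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ take this form with $F=(\nabla_xf,-\nabla_yf)$. Matrix games and two-player zero-sum extensive-form games lead to affine operators on polytopes. Such problems are not strongly monotone, but they satisfy an *error bound*: the distance to the solution set is at most a constant $C$ times a residual [17].

In large instances, $F$ is often an average of $N$ cheap components that are $L$-Lipschitz in mean. The SVRG-EG method of Alacaoglu and Malitsky [1] exploits this structure with a constant stepsize and $O(1)$ expected component evaluations per iteration. Write $\kappa=CL$. Nan, Gao and Kroer [14] showed that its last iterate converges linearly under an error bound, at total cost $O((N+N\kappa^2)\log\frac1\epsilon)$. As they point out, deterministic extragradient (EG) has the same guarantee, so their bound shows no benefit from variance reduction.

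Our first result is that the two parameters add rather than multiply. The unmodified algorithm has cost

$$O\big((N+\kappa^2)\log\tfrac1\epsilon\big)$$

(Theorem 1 and Corollary 1). This improves on [14] by a factor of order $\min\{N,\kappa^2\}$. For example, when $\kappa=\sqrt N$, the cost of a constant-factor error reduction drops from order $N^2$ to order $N$. A planar example shows that no admissible choice of parameters improves the new bound (Theorem 2).

We then turn to the best complexity attainable by any method. When $C$ is known, existing results yield $O((N+\sqrt N\kappa)\log\frac1\epsilon)$; see Section 2. We show that SVRG-EG, restarted from its averages, has cost of order

$$T^\star=N+\frac{N\log(1/\epsilon)}{\log(1+\sqrt N/\kappa)}, \tag{1}$$

without knowing $C$ (Theorem 3). For $\kappa\ge\sqrt N$, this matches the bound for known $C$. For $\kappa\ll\sqrt N$, it is smaller by a factor of up to $\log N$.

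Finally, every randomized algorithm needs $\Omega(T^\star)$ component evaluations, even under strong monotonicity (Theorem 4). Thus (1) is the oracle complexity of the problem class.

## 2 RELATED WORK

Tseng [17] proved linear convergence of EG under projection-type error bounds. The corresponding theory for the proximal point method is due to Rockafellar [16] and Luque [13]. Variance reduction was developed for strongly monotone problems by Palaniappan and Bach [15], for matrix games by Carmon et al. [5], and for monotone VIs in [1]. Our closest predecessor is [14], whose weighted distance we retain. We know of no improvement to its error-bound rate for SVRG-EG.

Restarting from averages accelerates deterministic primal-dual methods, as shown by Applegate et al. [2] and Fercoq [7]. Xiao and Liu [20] give a stochastic primal-dual version. Lu and Yang [12] already restart SVRG-EG from averages. For sharp saddle-point problems they obtain $\tilde O(N\log\frac1\epsilon+\sqrt N\kappa\log^3\frac1\epsilon)$ with constant probability. There $\kappa$ is defined by a sharpness constant, which also sets the restart length. Our two rules for choosing this length adapt the doubling scheme of Yang and Lin [21] and the distance-based tests of Hinder and Lubin [10].

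For finite-sum monotone inclusions with initial distance at most $R$, Cai et al. [4] reach residual $\varepsilon$ at cost $\tilde O(N+\sqrt NLR/\varepsilon)$, and Zhou [22] removes the logarithms. Restarting Zhou's method gives $O((N+\sqrt N\kappa)\log\frac1\epsilon)$ under an error bound with known $C$. So does an inexact proximal point method with the strongly monotone solver of [1]. We regard this as the best previous bound over all algorithms.

Han et al. [8] and Zhou [22] prove finite-sum lower bounds under span restrictions. Hannah et al. [9] discovered logarithmic denominators like the one in (1) for strongly convex minimization, with lower bounds for oblivious methods on sums of convex functions. Our hard instance uses parallel chains, as in [11, 9, 22]. We hide them by randomization and thresholding, following Woodworth and Srebro [19].

## 3 PRELIMINARIES

Let $\Pi_S$ be the Euclidean projection onto $S$, let $\mathcal Z^*$ be the solution set, and put $d(z)=\operatorname{dist}(z,\mathcal Z^*)$.

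**Assumption 1.** $\mathcal Z^*\ne\emptyset$.

**Assumption 2.** $\mathcal Z$ is closed and convex. It need not be bounded.

**Assumption 3.** $\langle F(z)-F(z'),z-z'\rangle\ge0$ for all $z,z'\in\mathcal Z$.

**Assumption 4.** An oracle $F_\xi$ satisfies $\mathbb E F_\xi(z)=F(z)$ and $\mathbb E\|F_\xi(z)-F_\xi(z')\|^2\le L^2\|z-z'\|^2$ for all $z,z'\in\mathcal Z$.

Evaluating $F_\xi$ costs $1$, and evaluating $F$ costs an integer $N\ge4$. The main example is $F=\frac1N\sum_iF_i$ with $\xi$ uniform. We use *$\epsilon$-accuracy* to mean an expected squared distance of at most $\epsilon\,d(z_0)^2$.

Let $A(u)=F(u)+\mathcal N_{\mathcal Z}(u)$, where $\mathcal N_{\mathcal Z}$ is the normal cone. Monotonicity gives

$$\langle F(y),y-u\rangle\ge\langle F(u),y-u\rangle\ge\langle v,y-u\rangle\qquad(u,y\in\mathcal Z,\ v\in A(u)). \tag{2}$$

We use the following standard facts [6, 16]. The set $\mathcal Z^*$ is closed and convex. For $\eta>0$, the resolvent $J_\eta=(I+\eta A)^{-1}:V\to\mathcal Z$ is single-valued and nonexpansive. For $x\in V$ and $z^*\in\mathcal Z^*$,

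$$\frac{x-J_\eta x}{\eta}\in A(J_\eta x),\qquad\|J_\eta x-z^*\|^2+\|x-J_\eta x\|^2\le\|x-z^*\|^2. \tag{3}$$

Resolvents appear only in the analysis.

## 4 ALGORITHM

Algorithm 1 is the loopless method of [1], exactly as analyzed in [14]. We write $y_k$ for the half-step.

> **Algorithm 1: SVRG-EG**
>
> **Input:** $p\in(0,1]$, $\alpha\in[0,1)$, $\tau>0$, $z_0=w_0\in\mathcal Z$.
>
> For $k=0,1,\dots$:
> 1. Set $\bar z_k=\alpha z_k+(1-\alpha)w_k$ and $y_k=\Pi_{\mathcal Z}(\bar z_k-\tau F(w_k))$.
> 2. Draw a fresh sample $\xi_k$ and set $\Delta_k=F_{\xi_k}(y_k)-F_{\xi_k}(w_k)$.
> 3. Set $z_{k+1}=\Pi_{\mathcal Z}\big(\bar z_k-\tau(F(w_k)+\Delta_k)\big)$.
> 4. With probability $p$, independently, set $w_{k+1}=z_{k+1}$. Otherwise set $w_{k+1}=w_k$.

The expected cost of $k$ iterations is $N+(2+pN)k$. We write $\mathbb E_k$ for expectation given the history up to $(z_k,w_k)$, and abbreviate

$$\beta=1-\alpha,\qquad\nu=\alpha p+\beta,\qquad M=\alpha+\frac\beta p=\frac\nu p,\qquad e_k=y_k-w_k.$$

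Note that $1-\nu=\alpha(1-p)$ and $\max\{p,\beta\}\le\nu\le1$.

## 5 TIGHT LAST-ITERATE RATE UNDER ERROR BOUNDS

**Assumption 5 (Error bound).** For all $u\in\mathcal Z$ and $v\in A(u)$, we have $d(u)\le C\|v\|$. Enlarging $C$ if necessary, we take $\kappa=CL\ge1$.

Part (a) of the next lemma shows that the projection-type bound of [14, Lemma 1] implies Assumption 5 with the same constant, called $\bar C$ there. Our upper bounds therefore cover every problem treated by their main theorem. Complete proofs of all statements are in the appendices.

**Lemma 1.** *Let Assumptions 1–4 hold.*

*(a) If, for some $t>0$, $d(z)\le\frac Ct\|z-\Pi_{\mathcal Z}(z-tF(z))\|$ for all $z\in\mathcal Z$, then the error bound of Assumption 5 holds with constant $C$.*

*(b) Under Assumption 5, $d(J_\eta x)\le\frac C\eta\|x-J_\eta x\|$ and $d(x)\le(1+\frac C\eta)\|x-J_\eta x\|$.*

Following [14], we measure progress by the weighted squared distance

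$$D_k=\frac{\Phi_k}M,\qquad\Phi_k=\min_{z^*\in\mathcal Z^*}\Big\{\alpha\|z_k-z^*\|^2+\frac\beta p\|w_k-z^*\|^2\Big\}.$$

Our Lyapunov function has one more term, which records progress toward the resolvent of the snapshot. Let $p\in(0,1)$ and $\tau=\gamma\sqrt\beta/L$ with $\gamma\in(0,1)$. Define

$$\eta=\frac{(1-p)\tau}\nu,\qquad u_k=J_\eta w_k,\qquad a_k=\|z_k-u_k\|^2,\qquad b_k=\|w_k-u_k\|^2,$$

$$\Psi_k=\Phi_k+\lambda(a_k-b_k),\qquad\lambda=\frac{(1-\gamma^2)\beta}{2\nu}.$$

**Lemma 2.** *Under Assumptions 1–5, $\ \frac12\Phi_k\le\Psi_k\le2M\big(1+\frac{C^2}{\eta^2}\big)(a_k+b_k)$.*

**Lemma 3.** *Under Assumptions 1–4, $\ \mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{(1-\gamma^2)\beta}4(a_k+b_k)$.*

Together, these lemmas give the last-iterate guarantee.

**Theorem 1.** *Let Assumptions 1–5 hold. Run Algorithm 1 with $p\in(0,1)$, $\alpha\in[0,1)$ and $\tau=\gamma\sqrt{1-\alpha}/L$, where $\gamma\in(0,1)$. Then for all $k\ge0$,*

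$$\mathbb E D_k\le2(1-\rho)^kd(z_0)^2,\qquad\rho=\frac{(1-\gamma^2)\beta}{8M(1+C^2/\eta^2)}.$$

*Moreover, for any $\zeta\in(0,1)$, with probability at least $1-\zeta$ we have $D_k\le\frac2\zeta(1-\rho)^kd(z_0)^2$ for all $k$ simultaneously.*

**Proof sketch of Theorem 1.** We apply the extragradient inequality at two comparison points. At a solution, it shows that $\Phi_k$ decreases in expectation by $(1-\gamma^2)\beta\|e_k\|^2$. At $u_k$, it controls $H_k=a_k-b_k$. The point $u_k$ moves only when the snapshot is refreshed, and then $H_{k+1}=0$ wherever it moves. This yields

$$\mathbb E_kH_{k+1}\le H_k-\tfrac\nu2(a_k+b_k)+2\nu\|e_k\|^2.$$

The weight $\lambda$ cancels the two terms in $\|e_k\|^2$, which proves Lemma 3. Lemma 2 turns this decrease into a contraction.

**Corollary 1.** *For $p=1-\alpha=2/N$ and $\tau=\gamma\sqrt{2/N}/L$,*

$$\frac1\rho\le\frac{8N+144\kappa^2/\gamma^2}{1-\gamma^2}.$$

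*Hence, for any fixed $\gamma\in(0,1)$, including the value $0.99$ used in [14], both $z_k$ and $w_k$ reach $\epsilon$-accuracy, $\epsilon\le1/2$, at expected cost $O((N+\kappa^2)\log\frac1\epsilon)$.*

For a dense $m\times n$ matrix game $B$, row and column sampling gives $L=\|B\|_F$ and $N\asymp mn/(m+n)$ [1]. The arithmetic cost per constant-factor error reduction is then $\tilde O(mn+(m+n)\kappa^2)$, compared with $\tilde O(mn\kappa^2)$ from [14].

The next theorem shows that tuning the parameters cannot improve Corollary 1.

**Theorem 2.** *For all $L>0$ and $\kappa\ge11$, there are a linear VI on a disc satisfying Assumptions 1–5 and a point $z_0\notin\mathcal Z^*$ with the following property. For every $p\in(0,1]$, $\alpha\in[0,1)$ and $0<\tau\le\sqrt{1-\alpha}/L$,*

$$\mathbb E D_k\ge\tfrac12\big(1-\min\{3p,\,53/\kappa^2\}\big)^kd(z_0)^2.$$

*Thus, for $\epsilon\le1/4$, reaching $\mathbb E D_k\le\epsilon\,d(z_0)^2$ costs $\Omega((N+\kappa^2)\log\frac1\epsilon)$.*

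**Remark.** On this example, $\mathbb E D_1\ge(1-p/\kappa^2)D_0$. With $p=2/N$, any argument that contracts $D_k$ by the same factor at every step, as [14] does, is therefore limited to the bound $N\kappa^2$. Adding a cross term to an energy to reveal faster long-run decay is the idea behind hypocoercivity [18]. Here that term is $a_k-b_k$.

## 6 OPTIMAL RATE WITH RESTARTED AVERAGING

Fix $p=1-\alpha=2/N$ and $\gamma=1/2$, so that $\tau=1/(\sqrt{2N}L)$. Let $\mathrm{Avg}_j(x)=\frac1K\sum_{k=1}^Kz_k$, where Algorithm 1 is run from $z_0=w_0=x$ for $K=2^jN$ iterations. We call this a *run at level $j$*. Its expected cost is at most $5\cdot2^jN$.

**Lemma 4.** *Let Assumptions 1–5 hold, let $x\in\mathcal Z$ and $\hat z=\mathrm{Avg}_j(x)$, and put $\delta_j=68\kappa/(2^j\sqrt N)$. Then:*

*(a) $\mathbb E\|\hat z-z^*\|^2\le\|x-z^*\|^2$ for every $z^*\in\mathcal Z^*$;*

*(b) $\mathbb E\,d(\hat z)^2\le\delta_j\,d(x)^2$;*

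*(c) $\|\hat z-x\|\ge\dfrac{d(x)}{8(1+\delta_j)}$ with probability at least $1/3136$.*

By (a), runs that are too short do no harm in expectation. By (b), long runs contract, and when $\kappa\ll\sqrt N$ even the shortest run contracts by much more than a constant. Part (c) lets us detect short runs from observable quantities. It is in the spirit of the classical comparisons between resolvents and nonlinear semigroups [3].

> **Algorithm 2: Restarted SVRG-EG**
>
> Start with $x=z_0$ at level $j=0$. Within level $j$, for $t=0,1,\dots$:
> 1. Compute $x^+=\mathrm{Avg}_j(x)$ and $m_t=\|x^+-x\|$, and set $x\leftarrow x^+$.
> 2. If the chosen exit rule holds, move to level $j+1$.
>
> *Fixed rule:* $t+1=\lceil\log(1/\epsilon)\rceil$.
>
> *Adaptive rule:* $m_t>2^{-t}m_0$.

Let $x_0=z_0,x_1,x_2,\dots$ be the successive values of $x$. Neither rule uses $C$ or $d(z_0)$, and the adaptive rule does not use $\epsilon$ either.

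**Theorem 3.** *Let Assumptions 1–5 hold, let $\epsilon\in(0,\frac12]$, and define $T^\star$ by (1).*

*(a) Under the fixed rule, there is a deterministic index $i_\epsilon$ such that $\mathbb E\,d(x_i)^2\le\epsilon\,d(z_0)^2$ for all $i\ge i_\epsilon$. The expected cost of computing $x_{i_\epsilon}$ is $O(T^\star)$.*

*(b) Under the adaptive rule, let $I$ be the first index with $d(x_I)^2\le\epsilon\,d(z_0)^2$. The expected cost of computing $x_I$ is $O(T^\star)$. For any $\zeta\in(0,1)$, with probability at least $1-\zeta$, all later points satisfy $d(x_i)^2\le\epsilon\,d(z_0)^2/\zeta$.*

**Remark.** The hidden constants are absolute, and we have not optimized them. The index $i_\epsilon$ depends on $C$. Knowing $C$ thus supplies a stopping rule, although it is not needed to attain the rate.

## 7 LOWER BOUND FOR RANDOMIZED ALGORITHMS

We now allow any randomized algorithm that accesses the operator through queries $(i,z)\mapsto F_i(z)$, with $z\in V$ arbitrary. It may know $N$, $L$, $C$ and $\mathcal Z$, and it may stop adaptively.

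**Theorem 4.** *Let $L>0$, $\kappa\ge2$ and $0<\epsilon\le1/64$. There is a finite family of instances $F=\frac1N\sum_iF_i$, with a common Euclidean ball $\mathcal Z$ and $z_0=0$, that satisfy Assumptions 1–5 and are $(L/\kappa)$-strongly monotone. Every algorithm that reaches $\epsilon$-accuracy on all of them makes at least $T^\star/136$ queries in expectation on one of them.*

The dimension of these instances depends on $N$, $\kappa$ and $\epsilon$. Theorems 3(a) and 4 together give the following.

**Corollary 2.** *For $\kappa\ge2$ and $\epsilon\le1/64$, the dimension-free randomized oracle complexity of finite-sum monotone VIs under an error bound is*

$$\Theta\left(N+\frac{N\log(1/\epsilon)}{\log(1+\sqrt N/\kappa)}\right).$$

---

# Supplementary Materials

## A LAST-ITERATE ANALYSIS FOR SVRG-EG

### A.1 Basic Inequalities

The estimates in this subsection are essentially those of [1]. All iterates have finite second moments, by Assumption 4 and induction.

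For every $u\in\mathcal Z$, the two projections give

$$\langle z_{k+1}-\bar z_k+\tau F(w_k)+\tau\Delta_k,\,u-z_{k+1}\rangle\ge0,\qquad\langle y_k-\bar z_k+\tau F(w_k),\,z_{k+1}-y_k\rangle\ge0.$$

Adding them and expanding the inner products,

$$\begin{aligned}&\|z_{k+1}-u\|^2+2\tau\langle F(w_k)+\Delta_k,y_k-u\rangle\\&\quad\le\|\bar z_k-u\|^2-\|\bar z_k-y_k\|^2-\|z_{k+1}-y_k\|^2-2\tau\langle\Delta_k,z_{k+1}-y_k\rangle.\end{aligned}$$

The last two terms sum to at most $\tau^2\|\Delta_k\|^2$. The first two form an affine function of $\bar z_k$, so they equal

$$\alpha\big(\|z_k-u\|^2-\|z_k-y_k\|^2\big)+\beta\big(\|w_k-u\|^2-\|e_k\|^2\big).$$

Put $g_k=\Delta_k-\mathbb E_k\Delta_k$, so that $F(w_k)+\Delta_k=F(y_k)+g_k$. By (2), the following holds pathwise, simultaneously for all $u\in\mathcal Z$ and $v\in A(u)$:

$$\begin{aligned}\|z_{k+1}-u\|^2+2\tau\langle v+g_k,y_k-u\rangle\le{}&\alpha\|z_k-u\|^2+\beta\|w_k-u\|^2\\&-\beta\|e_k\|^2+\tau^2\|\Delta_k\|^2.\end{aligned} \tag{4}$$

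Now let $\tau=\gamma\sqrt\beta/L$, and let $(u,v)$ be determined by the history up to $(z_k,w_k)$. Then

$$\begin{aligned}\mathbb E_k\|z_{k+1}-u\|^2\le{}&\alpha\|z_k-u\|^2+\beta\|w_k-u\|^2\\&-(1-\gamma^2)\beta\|e_k\|^2-2\tau\langle v,y_k-u\rangle.\end{aligned} \tag{5}$$

For such $u$, the snapshot rule gives

$$\mathbb E_k\Big[\alpha\|z_{k+1}-u\|^2+\frac\beta p\|w_{k+1}-u\|^2\Big]=\mathbb E_k\|z_{k+1}-u\|^2+\Big(\frac\beta p-\beta\Big)\|w_k-u\|^2. \tag{6}$$

Take $u$ to be the minimizer defining $\Phi_k$, and take $v=0$. Then (5) and (6) yield

$$\mathbb E_k\Phi_{k+1}\le\Phi_k-(1-\gamma^2)\beta\|e_k\|^2. \tag{7}$$

### A.2 Proofs of Lemmas

**Proof of Lemma 1.** (a) Write $v=F(u)+n$ with $n\in\mathcal N_{\mathcal Z}(u)$. Then $u=\Pi_{\mathcal Z}(u+tn)$, so nonexpansiveness gives $\|u-\Pi_{\mathcal Z}(u-tF(u))\|\le t\|v\|$.

(b) Apply Assumption 5 to the inclusion in (3). The second bound follows from the first and the triangle inequality. ∎

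**Proof of Lemma 2.** Since $\nu\ge p$, we have $\lambda\le\beta/(2p)$. By (3), $b_k\le d(w_k)^2\le(p/\beta)\Phi_k$. Hence $\Psi_k\ge\Phi_k-\lambda b_k\ge\Phi_k/2$.

For the upper bound, use $z^*=\Pi_{\mathcal Z^*}(u_k)$ in the definition of $\Phi_k$. Lemma 1(b) gives

$$\Phi_k\le2\alpha a_k+\frac{2\beta}pb_k+2M\,d(u_k)^2\le2\alpha a_k+2M\Big(1+\frac{C^2}{\eta^2}\Big)b_k.$$

The claim follows from $\Psi_k\le\Phi_k+\lambda a_k$ and $2\alpha+\lambda\le2M$. ∎

**Proof of Lemma 3.** Put $H_k=a_k-b_k$ and $r_k=w_k-u_k$. Then $\|r_k\|^2=b_k$, $\ r_k/\eta\in A(u_k)$ and $y_k-u_k=r_k+e_k$.

If the snapshot is refreshed, then $w_{k+1}=z_{k+1}$ and $H_{k+1}=0$. Otherwise $w_{k+1}=w_k$ and $u_{k+1}=u_k$. Applying (5) with $(u,v)=(u_k,r_k/\eta)$,

$$\begin{aligned}\mathbb E_kH_{k+1}&=(1-p)\big(\mathbb E_k\|z_{k+1}-u_k\|^2-b_k\big)\\&\le(1-p)\Big(\alpha H_k-\frac{2\tau}\eta\big(b_k+\langle r_k,e_k\rangle\big)\Big)\\&=(1-\nu)H_k-2\nu b_k-2\nu\langle r_k,e_k\rangle\\&=H_k-\nu(a_k+b_k)-2\nu\langle r_k,e_k\rangle\\&\le H_k-\tfrac\nu2(a_k+b_k)+2\nu\|e_k\|^2.\end{aligned}$$

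The third line uses $(1-p)\alpha=1-\nu$ and $(1-p)\tau/\eta=\nu$. The last uses $-2\langle r_k,e_k\rangle\le b_k/2+2\|e_k\|^2$. Multiply by $\lambda$ and add (7). The terms in $\|e_k\|^2$ cancel because $2\lambda\nu=(1-\gamma^2)\beta$. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 1.** Lemmas 2 and 3 give $\mathbb E_k\Psi_{k+1}\le(1-\rho)\Psi_k$. Thus $(1-\rho)^{-k}\Psi_k$ is a nonnegative supermartingale with initial value $M\,d(z_0)^2$. Since $D_k\le2\Psi_k/M$, the first claim follows by taking expectations. The second follows from the maximal inequality for nonnegative supermartingales. ∎

**Proof of Corollary 1.** Here $\beta=p\le1/2$, $\ M=2-p$ and $\nu=p(2-p)$. Therefore

$$\frac{C^2}{\eta^2}=\frac{p\kappa^2}{\gamma^2}\Big(\frac{2-p}{1-p}\Big)^2\le\frac{9p\kappa^2}{\gamma^2},\qquad\frac1\rho\le\frac{16}{1-\gamma^2}\Big(\frac N2+\frac{9\kappa^2}{\gamma^2}\Big).$$

Both weights in $D_k$ are at least $1/3$, so $d(z_k)^2$ and $d(w_k)^2$ are at most $3D_k$. Hence $\lceil\rho^{-1}\log(6/\epsilon)\rceil$ iterations suffice, each of expected cost $4$. ∎

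### A.4 Proof of Theorem 2

**The instance.** Identify $\mathbb R^2$ with $\mathbb C$. Let $C=\kappa/L$, $\ \mathcal Z=\{|z|\le2\}$, $\ F_\xi(z)=F(z)=\mathrm iz/C$ and $z_0=1$. Normal vectors at $z$ are orthogonal to $F(z)$, so $|v|\ge|z|/C$ for all $v\in A(z)$. Hence $\mathcal Z^*=\{0\}$ and Assumptions 1–5 hold. To make $L$ the exact Lipschitz constant, one may append a second disc with operator $\mathrm iLz'$, started at $z'=0$; that coordinate never moves.

Put $\omega=\tau/C$, so that $\omega^2\le\beta/\kappa^2$. For the iteration without projections, (4) with $u=v=0$ gives $|z_{k+1}|^2\le\alpha|z_k|^2+\beta|w_k|^2$. By induction, $|z_k|,|w_k|\le1$ and $|y_k|\le2$. The projections are therefore inactive, and

$$y_k=\bar z_k-\mathrm i\omega w_k,\qquad z_{k+1}=\bar z_k-\mathrm i\omega y_k.$$

**Two recursions.** Put $G_k=\alpha|z_k-w_k|^2$. Here $\Phi_k=\alpha|z_k|^2+\frac\beta p|w_k|^2$, so $\omega^2|w_k|^2\le p\Phi_k/\kappa^2$. Since $z_{k+1}-\bar z_k$ is orthogonal to $y_k$,

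$$\begin{aligned}|z_{k+1}|^2&=|\bar z_k|^2-|\bar z_k-y_k|^2+|z_{k+1}-y_k|^2\\&\ge\alpha|z_k|^2+\beta|w_k|^2-\beta G_k-\omega^2|w_k|^2.\end{aligned}$$

Cauchy–Schwarz gives $\beta G_k\le\alpha\beta(|z_k|+|w_k|)^2\le(\beta+\alpha p)\Phi_k=\nu\Phi_k$. With (6), we obtain

$$\mathbb E_k\Phi_{k+1}\ge\Big(1-\frac p{\kappa^2}\Big)\Phi_k-\beta G_k\ge\Big(1-\nu-\frac p{\kappa^2}\Big)\Phi_k. \tag{8}$$

Since $G_0=0$, this also proves the remark after Theorem 2.

Next, $e_k=\alpha(z_k-w_k)-\mathrm i\omega w_k$ and $z_{k+1}-w_k=(1-\mathrm i\omega)e_k$. Using $\alpha(1+\omega^2)\le1$, Young's inequality and $p\le\nu\le1$,

$$\begin{aligned}\mathbb E_kG_{k+1}\le(1-p)|e_k|^2&\le(1-\nu)\Big(1+\frac\nu2\Big)G_k+\Big(1+\frac2\nu\Big)\omega^2|w_k|^2\\&\le\Big(1-\frac\nu2\Big)G_k+\frac3{\kappa^2}\Phi_k.\end{aligned} \tag{9}$$

**The bound in terms of $\kappa$.** We claim that $\mathbb E\Phi_k\ge(1-53/\kappa^2)^k\Phi_0$. If $\nu<52/\kappa^2$, this follows from (8). Otherwise, put $W_k=\Phi_k-4G_k$. By (8), (9) and $\beta\le\nu$,

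$$\mathbb E_kW_{k+1}\ge W_k+\nu G_k-\frac{13}{\kappa^2}\Phi_k=\Big(1-\frac{13}{\kappa^2}\Big)W_k+\Big(\nu-\frac{52}{\kappa^2}\Big)G_k.$$

Hence $\mathbb E\Phi_k\ge\mathbb EW_k\ge(1-13/\kappa^2)^k\Phi_0$, which proves the claim.

**The bound in terms of $p$.** Suppose $3p<53/\kappa^2$. If $\beta\le p$, then $\nu\le2p$, and (8) gives $\mathbb E\Phi_k\ge(1-3p)^k\Phi_0$. If $\beta>p$, then $\beta/p\ge M/2$. The snapshot is never refreshed in $k$ steps with probability $(1-p)^k$, so $\mathbb E\Phi_k\ge\frac12(1-p)^k\Phi_0$. This proves the stated inequality.

Finally, $\rho'=\min\{3p,53/\kappa^2\}$ is less than $1/2$, so $1-\rho'\ge e^{-2\rho'}$. Reaching the target requires $k\ge\frac1{2\rho'}\log\frac1{2\epsilon}$. The expected cost is then at least

$$(pN+2)k\ge\Big(\frac N6+\frac{\kappa^2}{53}\Big)\log\frac1{2\epsilon}.\qquad∎$$

## B ANALYSIS OF RESTARTED AVERAGING

### B.1 Proof of Lemma 4

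Here $p=\beta$, $\ \tau^2L^2=\beta/4$ and $K=2^jN\ge4$.

**Part (a).** Apply (5) with $(u,v)=(z^*,0)$. Together with the snapshot rule, it shows that $\max\{\mathbb E\|z_k-z^*\|^2,\mathbb E\|w_k-z^*\|^2\}$ is nonincreasing in $k$. Convexity of the squared norm gives (a).

**A pathwise inequality.** Translate coordinates so that $\Pi_{\mathcal Z^*}(x)=0$, and put $R=\|x\|=d(x)$. Nonexpansiveness of the projection gives $\|z_{k+1}-y_k\|\le\tau\|\Delta_k\|$. Hence

$$2\tau\langle v,z_{k+1}-y_k\rangle\le\tau^2\|v\|^2+\tau^2\|\Delta_k\|^2.$$

Add this to (4). With $X_k=2\tau^2\|\Delta_k\|^2-\beta\|e_k\|^2-2\tau\langle g_k,y_k\rangle$, which satisfies $\mathbb E_kX_k\le0$, we get

$$\begin{aligned}\|z_{k+1}-u\|^2+2\tau\langle v,z_{k+1}-u\rangle\le{}&\alpha\|z_k-u\|^2+\beta\|w_k-u\|^2\\&+\tau^2\|v\|^2+X_k+2\tau\langle g_k,u\rangle.\end{aligned} \tag{10}$$

Define

$$c_k=w_{k+1}-\beta z_{k+1}-\alpha w_k,\qquad Y_k=\|w_{k+1}\|^2-\beta\|z_{k+1}\|^2-\alpha\|w_k\|^2.$$

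Both have mean zero given the history up to $z_{k+1}$. For $P_k(u)=\alpha\|z_k-u\|^2+\|w_k-u\|^2$, expanding the squares gives

$$P_{k+1}(u)=\|z_{k+1}-u\|^2+\alpha\|w_k-u\|^2+Y_k-2\langle c_k,u\rangle.$$

Thus (10) becomes

$$2\tau\langle v,z_{k+1}-u\rangle-\tau^2\|v\|^2\le P_k(u)-P_{k+1}(u)+X_k+Y_k+2\langle\tau g_k-c_k,u\rangle.$$

Let $X=\sum_{k<K}(X_k+Y_k)$ and $S=\sum_{k<K}(\tau g_k-c_k)$, so that $\mathbb EX\le0$ and $\mathbb ES=0$. Summing over $k$,

$$2\tau K\langle v,\hat z-u\rangle-K\tau^2\|v\|^2\le2\|x-u\|^2+X+2\langle S,u\rangle. \tag{11}$$

This holds pathwise for all $u\in\mathcal Z$ and $v\in A(u)$, so $(u,v)$ may depend on the whole run.

We now bound $S$. First, $\tau^2\mathbb E_k\|g_k\|^2\le\frac\beta4\|e_k\|^2$. Second, $\|z_{k+1}-w_k\|\le\|e_k\|+\tau\|\Delta_k\|$, so Minkowski's inequality gives

$$\mathbb E_k\|c_k\|^2=\alpha\beta\,\mathbb E_k\|z_{k+1}-w_k\|^2\le\alpha\beta\Big(1+\frac{\sqrt\beta}2\Big)^2\|e_k\|^2\le\frac{5\beta}4\|e_k\|^2.$$

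The last step uses $(1+\sqrt\beta/2)^2\le\frac54(1+\beta)$. Summing (7) gives $\frac34\beta\sum_k\mathbb E\|e_k\|^2\le\Phi_0\le2R^2$. Since $g_0,c_0,g_1,c_1,\dots$ is a martingale difference sequence,

$$\mathbb E\|S\|^2\le\frac32\beta\sum_{k<K}\mathbb E\|e_k\|^2\le4R^2. \tag{12}$$

**Part (b).** In (11), take $u=J_C\hat z$, $\ r=\hat z-u$ and $v=r/C$. Since $\tau\le1/L\le C$, the left side is at least $\tau K\|r\|^2/C$.

By (3) and part (a), $\mathbb E\|u\|^2\le\mathbb E\|\hat z\|^2\le R^2$. By (12) and Cauchy–Schwarz, the right side of (11) has expectation at most $8R^2+4R^2$. Lemma 1(b) gives $d(\hat z)\le2\|r\|$. Therefore

$$\mathbb E\,d(\hat z)^2\le\frac{48C}{\tau K}R^2=\frac{48\sqrt2\,\kappa}{2^j\sqrt N}R^2\le\delta_jR^2.$$

**Part (c).** We may assume $R>0$. Take $\eta'=\tau K/2$, $\ u=J_{\eta'}x$, $\ r=x-u$ and $v=r/\eta'$. These are deterministic, and $\tau v=2r/K$. Since $C/\eta'\le\delta_j$, Lemma 1(b) gives $\|r\|\ge R/(1+\delta_j)$.

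Taking expectations in (11),

$$4\,\mathbb E\langle r,\hat z-u\rangle\le(2+4/K)\|r\|^2\le3\|r\|^2.$$

Hence $\mathbb E\langle r,x-\hat z\rangle\ge\|r\|^2/4$, and $m=\|\hat z-x\|$ satisfies $\mathbb Em\ge\|r\|/4$.

For the second moment, let $B_k^2=\max\{\mathbb E\|z_k-u\|^2,\mathbb E\|w_k-u\|^2\}$. By (10),

$$\mathbb E\|z_{k+1}-u+\tau v\|^2\le B_k^2+2\tau^2\|v\|^2.$$

Minkowski's inequality and the snapshot rule give $B_{k+1}\le B_k+(1+\sqrt2)\tau\|v\|\le B_k+5\|r\|/K$. Since $B_0=\|r\|$, we have $B_k\le6\|r\|$ for $k\le K$, and so $\mathbb Em^2\le49\|r\|^2$. The Paley–Zygmund inequality now yields

$$\mathbb P\big(m\ge\|r\|/8\big)\ge\mathbb P\big(m\ge\tfrac12\mathbb Em\big)\ge\frac{(\mathbb Em)^2}{4\,\mathbb Em^2}\ge\frac1{3136}.\qquad∎$$

### B.2 Proof of Theorem 3

By Lemma 4(a), $d(x_i)^2$ is a nonnegative supermartingale under either rule. Put $R=d(z_0)$; we may assume $R>0$. Let $j_*$ be the least $j\ge0$ with $\delta_j\le2^{-9}$, and set

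$$\delta_*=\delta_{j_*},\qquad\ell=\left\lceil\frac{\log(1/\epsilon)}{\log(1/\delta_*)}\right\rceil.$$

We first show that

$$2^{j_*}N\ell=O(T^\star),\qquad\text{and}\qquad\ell=\Theta(\log\tfrac1\epsilon)\ \text{ if }j_*\ge1. \tag{13}$$

If $j_*=0$, then $\log(1+\sqrt N/\kappa)=\log(1+68/\delta_*)\le2\log(1/\delta_*)$, so $N\ell\le2T^\star$. If $j_*\ge1$, then $2^{-10}<\delta_*\le2^{-9}$. Hence $\ell=\Theta(\log\frac1\epsilon)$ and $2^{j_*}=O(\kappa/\sqrt N)$. Now (13) follows from $\kappa/\sqrt N\le1/\log(1+\sqrt N/\kappa)$.

**Part (a).** Each level has $n=\lceil\log(1/\epsilon)\rceil\ge\ell$ runs. Take $i_\epsilon=j_*n+\ell$. By Lemma 4(a,b), $\mathbb E\,d(x_i)^2\le\delta_*^\ell R^2\le\epsilon R^2$ for all $i\ge i_\epsilon$. The expected cost is at most $5N\big((2^{j_*}-1)n+2^{j_*}\ell\big)$, which is $O(T^\star)$ by (13).

**Part (b).** Let $n_j$ be the number of level-$j$ runs among the first $I$ runs. Whether a run is counted is decided before it starts. The expected cost is therefore at most $5N\sum_j2^j\,\mathbb En_j$.

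Let $E_j$ be the event that level $j$ is reached. On $E_j$, let $d_t$ be the distance to $\mathcal Z^*$ at the start of run $t$ of that level. For the analysis, continue these level-$j$ runs past the exit with fresh randomness, so that $d_t$ and $m_t$ are defined for all $t$. Optional stopping and Lemma 4(a) give

$$\mathbb E[d_0^2\mathbf 1_{E_j}]\le R^2,\qquad\mathbb E[m_t^2\mid\text{history before run }t]\le4d_t^2. \tag{14}$$

*Levels $j=j_*+l$ with $l\ge0$.* Condition on the history at entry to the level. If $d_0=0$, then all $m_t$ vanish almost surely and the level is never left.

Suppose $d_0>0$. Since $m_0\ge d_0-d_1$, an exit requires either $d_1>d_0/2$, or $m_t>2^{-t-1}d_0$ for some $t\ge1$. By Lemma 4(b), (14) and Markov's inequality, this has probability at most

$$4\delta_*+16\sum_{t\ge1}(4\delta_*)^t\le\frac1{128}+\frac{16}{127}<\frac14.$$

Consequently, $\mathbb P(E_j)\le4^{-l}$. The event $n_j>t$ implies both $E_j$ and $d_t^2>\epsilon R^2$, so

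$$\mathbb P(n_j>t)\le\min\{4^{-l},\,\delta_*^t/\epsilon\}.$$

For $t\ge\ell+l$, we have $\delta_*^t/\epsilon\le4^{-(t-\ell)}$. Summing over $t$ gives $\mathbb En_j\le4^{-l}(\ell+l+2)$.

*Levels $j=j_*-l$ with $1\le l\le j_*$.* Here $1+\delta_j=1+2^l\delta_*\le2^l$. Put $h=2^{-l-3}\sqrt\epsilon R$. Every counted run starts at distance greater than $\sqrt\epsilon R$. By Lemma 4(c), it has $m_t>h$ with conditional probability at least $1/3136$.

The index $t_1=\lceil\log_2(2+m_0/h)\rceil\ge1$ is known after the first run of the level. For $t\ge t_1$, we have $2^{-t}m_0\le h$. So each counted run with $t\ge t_1$ causes an exit with conditional probability at least $1/3136$, and the expected number of such runs is at most $3136$.

By (14), $\mathbb E[m_0\mathbf 1_{E_j}]\le2R$. Jensen's inequality and (13) then give

$$\mathbb En_j\le\mathbb E[t_1\mathbf 1_{E_j}]+3136\le\log_2(2+2R/h)+3137=O(l+\ell).$$

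Combining the two ranges of levels,

$$\sum_j2^j\,\mathbb En_j\le2^{j_*}\sum_{l\ge0}2^{-l}\,O(l+\ell)=O(2^{j_*}\ell).$$

By (13), the expected cost is $O(T^\star)$. In particular, $I$ is almost surely finite. The last claim is the maximal inequality for the supermartingale $(d(x_{I+i})^2)_{i\ge0}$. ∎

## C LOWER BOUND ANALYSIS

### Proof of Theorem 4

**Parameters.** Put $q=(\kappa-1)/(\kappa+\sqrt N)\in(0,1)$, so that $(1+\sqrt Nq)/(1-q)=\kappa$. Rescaling all components preserves $\kappa$, so we may assume $L=1+\sqrt Nq$. Let $h\ge0$ be the largest integer with $q^{2h}>8\epsilon$, and let $T=\lfloor N(h+1)/2\rfloor$.

For a threshold $\chi>0$, define $t_1=1$ and $t_{l+1}=q(t_l-\chi)_+$. As $\chi\to0$, we have $t_l\to q^{l-1}$. Also $(q^{2h}-q^{2n})/(1-q^{2n})\to q^{2h}$ as $n\to\infty$. We can therefore fix $n>h$, and then $\chi>0$, such that

$$\sum_{l=h+1}^n(t_l-\chi)_+^2\ge\frac{q^{2h}}2\sum_{l=1}^nt_l^2. \tag{15}$$

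Fix an integer $m\ge4(T+1)Nn/\chi^2$. Let $V=\mathbb R^{N\times n\times m}$, and let $\mathcal Z$ be the ball of radius $\sqrt{Nn}$ about the origin.

**The instances.** For $\sigma\in[m]^{N\times n}$, let $\mathbf e_{il}$ be the standard basis vector with index $(i,l,\sigma_{il})$. Define

$$U_i(z)=\mathbf e_{i1}+q\sum_{l=1}^{n-1}\big(\langle\Pi_{\mathcal Z}z,\mathbf e_{il}\rangle-\chi\big)_+\mathbf e_{i,l+1},\qquad F_i(z)=z-NU_i(z).$$

Then $F(z)=z-U(z)$ with $U=\sum_iU_i$. Orthogonality gives

$$\sum_i\|U_i(z)-U_i(z')\|^2=\|U(z)-U(z')\|^2\le q^2\|z-z'\|^2.$$

So $F$ is $(1-q)$-strongly monotone, and Minkowski's inequality gives Assumption 4 with $L=1+\sqrt Nq$.

The point $z^*=\sum_{i,l}t_l\mathbf e_{il}$ lies in $\mathcal Z$ and satisfies $F(z^*)=0$. It is the unique solution, and $R^2=\|z^*\|^2=N\sum_lt_l^2$ does not depend on $\sigma$. For $v\in A(u)$,

$$\langle v,u-z^*\rangle\ge\langle F(u),u-z^*\rangle\ge(1-q)\|u-z^*\|^2.$$

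Hence Assumption 5 holds with $C=1/(1-q)=\kappa/L$.

**Each query reveals one link.** Draw $\sigma$ uniformly at random. Run the algorithm for at most $T$ queries against a simulated oracle. This oracle answers the $a$-th query to component $i$ by keeping only the terms $l\le a-1$ of the sum in $U_i$. That answer involves $\sigma$ only through the entries $\sigma_{il}$ with $l\le a$.

Call $(i,l)$ *hidden* while component $i$ has been queried fewer than $l$ times. Condition on the algorithm's random seed and the entries exposed so far. By induction on the queries, the hidden entries remain independent and uniform, while the next query or output is determined.

A point of $\mathcal Z$ has at most $Nn/\chi^2$ coordinates larger than $\chi$. So the next query or output $z$ satisfies

$$\mathbb P\big(\langle\Pi_{\mathcal Z}z,\mathbf e_{il}\rangle>\chi\text{ for some hidden }(i,l)\big)\le\frac{Nn}{\chi^2m}.$$

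There are at most $T+1$ such points. Thus the event $\mathcal G$ that this never happens has probability at least $3/4$. On $\mathcal G$, every omitted term is zero, so the simulated and true executions agree.

**The remaining error.** Suppose $\mathcal G$ holds and the algorithm outputs $\hat x$ after at most $T$ queries. At least $N/2$ components were queried at most $h$ times. For each of them, all pairs $(i,l)$ with $l>h$ are hidden. By (15),

$$\|\hat x-z^*\|^2\ge\|\Pi_{\mathcal Z}\hat x-z^*\|^2\ge\frac N2\sum_{l=h+1}^n(t_l-\chi)_+^2\ge\frac{q^{2h}}4R^2>2\epsilon R^2.$$

Assume the expected number of queries is at most $N(h+1)/8$ on every instance. By Markov's inequality, the algorithm stops within $T$ queries with probability at least $3/4$. The last display then holds with probability at least $1/2$. So $\mathbb E\|\hat x-z^*\|^2>\epsilon R^2$ for some $\sigma$, contradicting $\epsilon$-accuracy. Some instance therefore requires more than $N(h+1)/8$ expected queries.

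It remains to compare $h$ with $T^\star$. Maximality of $h$ and $\epsilon\le1/64$ give $q^{2(h+1)}\le8\epsilon\le\sqrt\epsilon$. Since $\kappa\ge2$,

$$\frac1q=1+\frac{\sqrt N+1}{\kappa-1}\le1+\frac{4\sqrt N}\kappa\le\Big(1+\frac{\sqrt N}\kappa\Big)^4.$$

Thus $\log(1/\epsilon)\le16(h+1)\log(1+\sqrt N/\kappa)$, and $T^\star\le17N(h+1)$. This gives $N(h+1)/8\ge T^\star/136$. ∎
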